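# A Sharp Learning Threshold in the Theory of Cyber Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Markov game of Valizadeh and van Dijk, a defender holding $l$ attack samples blocks the next move with probability $f(l)$, and an attacker needs $k$ successful moves within a time budget $T$. Their main theorem bounds the winning probability by $\mathrm{poly}(T)e^{-\Omega(k)}$ when $1-f(l)\le d/(l+2)^2$ and $d$ is small enough. We prove that, for arbitrary $f$, a bound of this form holds if and only if $\sum_{l<n}(1-f(l))=O(\log n)$. The critical power is therefore $1/l$, with any constant. For $f\to1$ we determine the optimal capacity trade-off up to its boundary. If $f$ is also monotone, we find the exact exponent of the winning probability whenever $T$ exceeds a fixed multiple of $k$. If moreover $1-f$ is square-summable and $T\ge k^2$, we find the probability itself up to a factor $1+o(1)$. We also prove a sharp analogue for defenders who learn signatures from independent payloads without false positives.

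## 1 Introduction

An attacker who keeps probing a network leaves evidence behind, and a defender can turn that evidence into better filters. How quickly must the filters improve in order to contain the attack?

Valizadeh and van Dijk [1] made this question precise. In their game an unblocked move succeeds with probability $p$, every move is sampled with probability $\gamma$, and $w(k,T)$ is the probability of at least $k$ successes in $T$ moves. Their main result [1, Theorem 4] states that if $1-f(l)\le d/(l+2)^2$ and $T\le e^{-1+k(1-\gamma)/\gamma}$, then

$$w(k,T)\le \frac{e^{1/(1-\gamma)}}{1-\gamma}\,T^{1+1/(1-\gamma)}\Big[\frac{(1-\gamma)pd}{\gamma}\Big]^k. \tag{1}$$

This gives security when $d<\gamma/(p(1-\gamma))$. They also show that the attacker wins if $f$ stays bounded away from $1$. Many learning rates lie between these cases, including the harmonic rate of their CodeRed example.

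**Our Approach.** We count the attacker's successes separately at each level of the defender's knowledge. These counts are independent and log-concave, which makes the Chernoff bound nearly exact. We then compare levels with elapsed time in a way that preserves very small probabilities.

**Contributions & Results.** Put $S(n)=\sum_{l<n}(1-f(l))$.

- For every learning rate, monotone or not, $w(k,T)\le\mathrm{poly}(T)e^{-\Omega(k)}$ holds if and only if $S(n)=O(\log n)$. We also characterize budget-independent and superpolynomial security (Theorem 2). In particular, for **every** $d$ and all $k,T\ge1$,
$$1-f(l)\le\frac d{l+1}\ \text{ for all } l\quad\Longrightarrow\quad w(k,T)\le(eT)^d\Big(1+\frac{\gamma}{2p}\Big)^{-k}.$$
- For $f\to1$ we determine, up to the boundary, the pairs $(b,z)$ for which $w(k,T)=O(T^bz^{-k})$ (Theorem 2).
- For monotone $f\to1$ we compute $\ln w(k,T)$ up to $o(k)$, uniformly in $T\ge k/\gamma$. When $S$ is unbounded, we also find the containment parameter with its leading constant (Theorem 3).
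- If in addition $1-f$ is square-summable, we compute $w(k,T)$ up to a factor $1+o(1)$ as $k\to\infty$, uniformly in $T\ge k^2$ (Theorem 4). This covers every monotone rate that has a capacity region.
- For signature learning from independent payloads without false positives, we characterize the classes that have a capacity region. We also find the exact worst-case trade-off in each dimension (Theorem 5).

**Paper Organization.** Section 2 discusses earlier work and Section 3 sets up the game. Section 4 states the security results, Section 5 treats two applications, and Section 6 concludes. Appendix A analyzes the applications, and Appendix B contains the remaining proofs.

## 2 Background and Related Work

Maleki et al. [3] introduced security capacity for moving target defense. Valizadeh and van Dijk [1] added a learning defender and defined capacity regions. We take the game and its security notions from them. Their bound is controlled by a sum of terms of order $\sqrt{1-f(l)}$, which is why it leads to a quadratic rate.

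In a sequel [2], the same authors study a differential equation model with $1-f(l)=(A/(l+A))^\alpha$. They show that the number of infections is bounded for $\alpha>1$, grows at least logarithmically for $\alpha=1$, and grows at least polynomially for $\alpha<1$. Thus the exponent $1$ was already visible in the average behavior. That model is deterministic and gives no bound on a winning probability. Majumdar and Chavan [4] study a related discovery-and-repair process and ask when it covers the attack surface.

Several of our tools are known. Lemma 2 is a tail version of the univariate coefficient bound of Brändén, Leake and Pak [5]. Extracting a Poisson factor from a generating function is the mod-Poisson method; see [6]. The change of regime in Theorems 3 and 4 has a classical counterpart for the number of prime factors of an integer [7]. Iksanov and Kotelnikova [8] obtain precise tails for fixed infinite sums of indicators, and note that an added geometric summand dominates the tail. In our problem the number of summands is random, grows with the budget, and depends on the summands.

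The closure algorithm and its dimension come from learning with one-sided error [9,10]. The reverse exposure argument in Appendix A is backwards analysis [11]. Wu et al. [12] and Aden-Ali et al. [13] use it for high-probability mistake bounds under full feedback. Theorem 5 adds the partial observation of the attack game and obtains exact constants.

## 3 Game Modeling

### 3.1 Markov Model of the Game

Fix $0<\gamma<1$, $p>0$ and a honeypot probability $h\ge0$ with $p+h\le1$. Write $q_l=1-f(l)\in[0,1]$ and assume that some $q_l$ is positive. The game starts at $(0,0)$. In state $(i,l)$ the attacker has $i$ successes and the defender is at *level* $l$. The transitions of [1] are:

| Next state | Probability |
|---|---|
| $(i,l)$ | $m_1(l)=(1-\gamma)(1-(p+h)q_l)$ |
| $(i+1,l)$ | $m_2(l)=(1-\gamma)pq_l$ |
| $(i+1,l+1)$ | $m_3(l)=\gamma pq_l$ |
| $(i,l+1)$ | $m_4(l)=\gamma(1-pq_l)+(1-\gamma)hq_l$ |

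Let $I_T$ be the number of successes after $T$ moves, so that $w(k,T)=\Pr[I_T\ge k]$. The *containment parameter* is
$$k_c(T)=\max\{k\ge0:w(k,T)\ge1/2\}.$$
Implied constants may depend on $\gamma,p,h,f$, but never on $k$ or $T$.

### 3.2 Progress per Level

Define
$$\lambda_l=\frac{pq_l}{\gamma+(1-\gamma)hq_l},\qquad \Lambda_n=\sum_{l<n}\lambda_l,\qquad R_l=1+\frac1{(1-\gamma)\lambda_l},\qquad R=\inf_lR_l,$$
where $R_l=\infty$ if $q_l=0$. Note that $\lambda_l$ is strictly increasing in $q_l$, that $pq_l\le\lambda_l\le pq_l/\gamma$, and that $1<R<\infty$.

Run the game forever, and let $X_l$ count the successful moves made from level $l$.

**Lemma 1 (Level Decomposition).** *The $X_l$ are independent. Each is distributed as the sum of a Bernoulli variable of mean $\gamma\lambda_l$ and an independent geometric variable $Z_l$ with $\Pr[Z_l\ge j]=R_l^{-j}$ for $j\ge0$. Thus $\mathbb EX_l=\lambda_l$, and for $1\le z<R_l$,*

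$$G_l(z):=\mathbb Ez^{X_l}=\frac{1+\gamma\lambda_l(z-1)}{1-(1-\gamma)\lambda_l(z-1)}=1+\frac{\lambda_l(z-1)}{1-(1-\gamma)\lambda_l(z-1)}. \tag{2}$$

*For $z\ge R_l$ the expectation is infinite.*

Put $N_n=\sum_{l<n}X_l$ and $\bar w(k,n)=\Pr[N_n\ge k]$. This is the quantity called $\bar w$ in [1].

## 4 Security Analysis

### 4.1 Upper and Lower Bounds on $w(k,T)$

Let $\Phi(k,n)=\inf_{z\ge1}z^{-k}\prod_{l<n}G_l(z)$.

**Theorem 1 (Two-Sided Bounds).** *For every learning rate and all integers $k,n,T\ge1$,*

$$\frac{\Phi(k,n)}{e(k+1)}\le\bar w(k,n)\le\Phi(k,n), \tag{3}$$

$$\bar w(k,n)\,\Pr[\mathrm{Bin}(T,\gamma)\ge n+k-1]\le w(k,T)\le\bar w(k,T). \tag{4}$$

*The binomial probability is at least $1/2$ if $n+k-1\le\gamma T$. The bound $w(k,T)\le\Phi(k,T)$ remains valid if each move uses history-dependent parameters $p'\le p$ and $q'\le q_l$.*

At $z=1+\gamma/(2p)$ we have $\lambda_l(z-1)\le q_l/2$, so (2) gives $G_l(z)\le1+q_l$. Hence

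$$w(k,T)\le\Big(1+\frac\gamma{2p}\Big)^{-k}\prod_{l<T}(1+q_l)\le e^{S(T)}\Big(1+\frac\gamma{2p}\Big)^{-k}. \tag{5}$$

If $q_l\le d/(l+1)$, then $S(T)\le d(1+\ln T)$. This proves the explicit bound in the introduction.

### 4.2 Capacity Region

**Definition 1.** A pair $(b,z)$ with $b\ge0$ and $z>1$ is *achievable* if, for some $C$, we have $w(k,T)\le CT^bz^{-k}$ for all $k,T\ge1$.

A capacity region in [1] is a finite system of inequalities $s\delta+t\mu\le k+\xi$ guaranteeing $w(k,T)\le2^{-s}$ for $T\le2^t$. An achievable pair corresponds to a single such inequality, with $\delta=1/\log_2z$ and $\mu=b\delta$. Every finite system is implied by one inequality of this kind. So a capacity region exists exactly when some pair is achievable.

**Theorem 2 (Learning Threshold).** *Let $f$ be any learning rate.*

*(a) Some pair is achievable if and only if $S(n)=O(\log n)$.*

*(b) Some pair with $b=0$ is achievable if and only if $S$ is bounded.*

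*(c) A bound $w(k,T)\le T^b\nu(k)$ holds for some $b$ and some $\nu(k)=k^{-\omega(1)}$ if and only if $S(n)=O(n^\varepsilon)$ for every $\varepsilon>0$.*

*(d) Suppose $q_l\to0$, and let $\kappa=\limsup_n S(n)/\ln n\in[0,\infty]$. Then $(b,z)$ is achievable if*
$$z<R\quad\text{and}\quad b>\frac{p\kappa}{\gamma}(z-1).$$
*It is not achievable if $z>R$ or $b<\frac{p\kappa}\gamma(z-1)$.*

For $q_l=\Theta(l^{-a})$, security therefore holds exactly when $a\ge1$. This is so whether "negligible" means exponentially or superpolynomially small. Since $f$ need not be monotone, the theorem also covers filters that temporarily get worse.

We gain in the range of (1) as well. If $q_l\le d/(l+2)^2$ with $0<d<\gamma/(p(1-\gamma))$, then $z=4\gamma/((1-\gamma)pd)$ lies in $(1,R)$ and $\prod_lG_l(z)$ converges. Theorem 1 gives, for all $T$,
$$w(k,T)=O\Big(\Big[\frac{(1-\gamma)pd}{4\gamma}\Big]^k\Big).$$
This removes the dependence on $T$ from (1) and gains a factor $4^{-k}$.

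### 4.3 Delayed Learning

Suppose that $q_{L^*+l}\le d/(l+1)$ for $l\ge0$, with no assumption on the first $L^*$ levels. By (5),
$$w(k,T)\le2^{L^*}(eT)^d\Big(1+\frac\gamma{2p}\Big)^{-k}.$$
Security level $2^{-s}$ is thus reached at $k=O(L^*+s+\log T)$, with a constant depending only on $\gamma,p,d$. The delay and the security level add, whereas [1, Corollary 2] has a term proportional to $L^*s$.

### 4.4 The Exact Exponent and Adversarial Containment

Call $f$ *regular* if $q_l$ is nonincreasing and tends to $0$. Then $R=R_0$. For $k>0$ and $\Lambda\ge0$ define

$$\Psi(k,\Lambda)=\max_{1\le z\le R}\{k\ln z-\Lambda(z-1)\}=\begin{cases}0,&k\le\Lambda,\\ k\ln(k/\Lambda)-k+\Lambda,&\Lambda\le k\le R\Lambda,\\ k\ln R-(R-1)\Lambda,&k\ge R\Lambda.\end{cases}$$

The maximum is attained at $\rho(k,\Lambda)=\min\{R,\max\{1,k/\Lambda\}\}$, with $\rho(k,0)=R$.

**Theorem 3 (Exponent and Containment).** *Let $f$ be regular and put $\Lambda=\Lambda_{\lfloor\gamma T\rfloor}$. As $k\to\infty$, uniformly in $T\ge k/\gamma$,*
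$$\ln w(k,T)=-\Psi(k,\Lambda)+o(k).$$
*If $S$ is unbounded, then $k_c(T)\sim\Lambda\sim\frac p\gamma S(\lfloor\gamma T\rfloor)$ as $T\to\infty$.*

At this precision the learning curve matters only through its initial value, which fixes $R$, and the sum $\Lambda$. For regular rates with $q_l\sim dl^{-a}$ we obtain
$$k_c(T)\sim\frac{pd}{(1-a)\gamma^a}\,T^{1-a}\quad(0<a<1),\qquad k_c(T)\sim\frac{pd}\gamma\ln T\quad(a=1).$$
For $a>1$, Theorem 2(b) gives $k_c(T)=O(1)$. In particular, $f\to1$ alone does not imply logarithmic containment.

### 4.5 An Asymptotic Formula for $w(k,T)$

For regular $f$, let $L_0=\min\{l:q_l<q_0\}\ge1$. If $\sum q_l^2<\infty$, define

$$H(z)=\Big[(1+\gamma\lambda_0(z-1))e^{-\lambda_0(z-1)}\Big]^{L_0}\prod_{l\ge L_0}G_l(z)e^{-\lambda_l(z-1)}. \tag{6}$$

Appendix B.6 shows that $H$ is continuous and positive on $[1,R]$.

**Theorem 4 (Winning Probability).** *Let $f$ be regular with $\sum q_l^2<\infty$, and put $\Lambda=\Lambda_{\lfloor\gamma T\rfloor}$. Let $Y$ be the sum of a Poisson variable of mean $\Lambda$ and $L_0$ copies of $Z_0$, all independent. As $k\to\infty$, uniformly in $T\ge k^2$,*
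$$w(k,T)=(1+o(1))\,H(\rho(k,\Lambda))\,\Pr[Y\ge k].$$

The formula holds across both transitions, $k\approx\Lambda$ and $k\approx R\Lambda$. When $f(1)>f(0)$, conditioning on the Poisson variable gives
$$\Pr[Y\ge k]=\Pr[\mathrm{Poi}(\Lambda)\ge k]+R^{-k}e^{(R-1)\Lambda}\Pr[\mathrm{Poi}(R\Lambda)<k].$$
Every monotone rate with a capacity region meets the hypotheses, since Theorem 2(a) gives $q_n\le S(n)/n=O(n^{-1}\log n)$.

## 5 Case Studies

### 5.1 Malware Propagation

The CodeRed example of [1] has $p=8.15\cdot10^{-5}$, $\gamma=0.05$, $q_l=1000/(l+1000)$ and a one-month budget $T_0=31\cdot24\cdot10188$. Numerical extrapolation is used there to estimate that $130$ infections have probability at most $2^{-128}$.

Appendix A.1 proves, for every admissible $h$, that
$$w(91,T_0)<2^{-128}\qquad\text{and}\qquad w(111,\,111\,T_0)<2^{-128}.$$
The second bound allows $111$ machines to scan for the whole month.

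### 5.2 Signature Generation

The miss probability of a real filter depends on which samples it has received. We now replace the prescribed function $f$ by an actual learner.

Let $\mathcal C$ be a family of subsets, called *signatures*, of a countable set of payloads. An *attack* consists of a signature $\sigma\in\mathcal C$ and a distribution on $\sigma$, both hidden from the defender. Each move involves three independent choices:

- its payload is drawn from this distribution;
- it is sampled with probability $\gamma$;
- its target is vulnerable with probability $p$, a honeypot with probability $h$, and otherwise neither.

These choices are also independent across moves. A move is blocked if its payload is on the defender's current list. It succeeds if it is unblocked and its target is vulnerable. Its payload is captured if the move is sampled or reaches a honeypot unblocked.

Let $\mathrm{cl}(A)$ be the intersection of all signatures containing $A$. A defender with captured set $A$ is *sound* if its list stays inside $\mathrm{cl}(A)$. This rules out false positives for every signature consistent with the evidence. The *closure defender* blocks exactly $\mathrm{cl}(A)$. Let $w_{\mathcal C}(k,T)$ be the supremum, over attacks, of the winning probability against this defender.

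A finite subset $A$ of a signature is *free* if $x\notin\mathrm{cl}(A\setminus\{x\})$ for all $x\in A$. Let $d(\mathcal C)$ be the supremum of the sizes of free sets. This is the VC dimension of the intersection closure of $\mathcal C$. Finally, put
$$r=\gamma+(1-\gamma)h,\qquad R_\circ=1+\frac r{(1-\gamma)p},\qquad g(z)=\frac{p(z-1)}{r-(1-\gamma)p(z-1)}.$$

**Theorem 5 (Signature Learning).** *Against each attack, the closure defender minimizes the winning probability among sound defenders. Moreover:*

*(a) If $d=d(\mathcal C)<\infty$, then $w_{\mathcal C}(k,T)\le(eT)^{d\,g(z)}z^{-k}$ for all $k,T\ge1$ and $1<z<R_\circ$.*

*(b) For each $d\ge1$ there is a class of dimension $d$ for which $(b,z)$ is achievable for $w_{\mathcal C}$ if and only if $z<R_\circ$ and $b\ge d\,g(z)$.*

*(c) If $d(\mathcal C)=\infty$, then $w_{\mathcal C}(k,T)=\Pr[\mathrm{Bin}(T,p)\ge k]$, as if there were no filter.*

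For $d=1$ and $h=0$, the attacks used in (b) have a limiting mean miss probability of $1/(l+1)$ after $l$ samples. So the harmonic rate arises even for this simple class. Inserting it into Theorem 2(d) would give the boundary $b=p(z-1)/\gamma$, which is strictly below the true value $g(z)$. Replacing a learner by its mean learning curve can therefore overstate its security.

## 6 Concluding Remarks and Future Directions

The growth of the cumulative miss probability decides security in the game of [1]. For regular rates and budgets $T\ge k/\gamma$, two numbers determine the exponent of the winning probability.

We have not classified the boundary pairs in Theorem 2(d). Theorem 5 assumes independent payloads and correctly labeled samples. An exact trade-off for attackers who poison the samples, and so force false positives, remains to be found.

## A Security Analysis of Case Studies

### A.1 Malware Propagation

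Here $\lambda_l\le1.63/(l+1000)$, so $\Lambda_T\le1.63\,(0.001+\ln(1+T/1000))$. This gives $\Lambda_{T_0}\le14.57$ and $\Lambda_{111T_0}\le22.24$. By (2), $\ln G_l(6)\le5.04\lambda_l$ and $\ln G_l(5)\le4.025\lambda_l$. Theorem 1 yields
$$\ln w(91,T_0)\le5.04\cdot14.57-91\ln6<-89.6,$$
$$\ln w(111,111T_0)\le4.025\cdot22.24-111\ln5<-89.1.$$
Both claims follow because $128\ln2<88.8$.

### A.2 Signature Generation – Proof of Theorem 5

**Optimality.** Call a move *marked* if it is sampled or aimed at a honeypot. This has probability $r$ and is independent of the payload. Every captured payload is marked, so a sound list lies inside the closure of the marked payloads.

The closure defender's list equals this closure. Indeed, a marked payload that it fails to capture is already on its list, and adding that payload would not change the closure. So on every outcome it blocks whatever another sound defender blocks.

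**A change of measure.** Fix $1<z<R_\circ$, and put $g=g(z)$ and $r'=r-(1-\gamma)p(z-1)\in(0,1)$. Give a successful move weight $z$ and every other move weight $1$. For an unblocked payload:

- the unmarked outcomes contribute expected weight $1-r+(1-\gamma)p(z-1)=1-r'$ and leave the list unchanged;
- the marked outcomes contribute $r+\gamma p(z-1)=r'(1+g)$ and add the payload to the captured set.

A blocked payload has weight $1$ and leaves the list unchanged. Induction on $T$, for an arbitrary initial captured set, gives

$$\mathbb Ez^{I_T}=\mathbb E'(1+g)^{M_T}. \tag{7}$$

Here $M_T$ counts the marked unblocked moves among the first $T$, and under $\mathbb E'$ moves are marked independently with probability $r'$.

**Part (a).** Let $y_1,y_2,\dots$ be the marked payloads, which are independent and identically distributed. Let $F_j$ indicate that $y_j\notin\mathrm{cl}(\{y_1,\dots,y_{j-1}\})$. Then $M_T\le F_1+\dots+F_T$.

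Condition on the multiset $\{y_1,\dots,y_j\}$ and on $y_{j+1},\dots,y_T$. This determines $F_{j+1},\dots,F_T$. Among the first $j$ payloads, those outside the closure of the other $j-1$ are distinct and form a free set. There are at most $d$ of them. By exchangeability, $F_j=1$ has conditional probability at most $d/j$. Applying this for $j=1,2,\dots,T$ in turn gives
$$\mathbb E'(1+g)^{M_T}\le\prod_{j\le T}(1+gd/j)\le(eT)^{dg}.$$
Now use (7) and Markov's inequality.

**Part (b).** Take payloads $(i,v)$ with $1\le i\le d$ and integer $v\ge1$. Take the signatures $\{(i,v):v\le v_i\}$ for integers $v_1,\dots,v_d\ge0$. A set is free exactly when it has at most one payload for each $i$, so the dimension is $d$. Sufficiency follows from (a).

For necessity, choose $i$ uniformly and let $v=\lceil VU\rceil$, with $U$ uniform on $(0,1)$. Fix $T$ and let the integer $V$ tend to infinity. Then $M_T$ converges almost surely to the total number of upper records in the $d$ sequences of marked $U$-values.

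In an i.i.d. continuous sequence the record indicators are independent, and the $j$-th has mean $1/j$ [14]. If $n_i$ is the number of marked moves with first coordinate $i$, then (7) tends to
$$\mathbb E'\prod_{i\le d}\prod_{j\le n_i}(1+g/j).$$
Since $\ln(1+x)\ge x-x^2/2$ for $x\ge0$, the inner product is $\Omega(n_i^g)$. With probability tending to $1$ as $T\to\infty$, all $n_i$ are at least $r'T/(2d)$. Thus, for every fixed $1<y<R_\circ$,
$$\sup_{\text{attacks}}\mathbb Ey^{I_T}=\Omega(T^{d\,g(y)}).$$

If $(b,z)$ is achievable, summing its tail bound shows that this supremum is $O(T^b)$ for $1<y<z$. Hence $b\ge d\,g(y)$ whenever $1<y<\min\{z,R_\circ\}$. As $g(y)\to\infty$ for $y\uparrow R_\circ$, we must have $z<R_\circ$. Continuity then gives $b\ge d\,g(z)$.

**Part (c).** Choose the payload uniformly from a large free set. As its size grows, the first $T$ payloads are distinct with probability tending to $1$. On that event none is blocked, so the winning probability tends to $\Pr[\mathrm{Bin}(T,p)\ge k]$. This is also an upper bound, since every success needs a vulnerable target. ∎

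## B Proofs

### B.1 Level Decomposition – Proof of Lemma 1

A move leaves level $l$ with probability
$$r_l=m_3(l)+m_4(l)=\gamma+(1-\gamma)hq_l\ge\gamma.$$
So almost surely every level is visited and left. The transition probabilities do not depend on $i$, and the strong Markov property gives independence. Summing over the number of moves that stay at level $l$,
$$\mathbb Ez^{X_l}=\sum_{j\ge0}(m_1+m_2z)^j(m_4+m_3z)=\frac{r_l+m_3(z-1)}{r_l-m_2(z-1)}$$
for $1\le z<R_l$. The series diverges for $z\ge R_l$.

Dividing by $r_l$ gives (2). In the first fraction of (2), the numerator is the generating function of a Bernoulli variable of mean $\gamma\lambda_l=m_3/r_l\le1$. The reciprocal of the denominator is the generating function of $Z_l$. ∎

### B.2 Two-Sided Bounds – Proof of Theorem 1

We use the fact that convolution preserves log-concavity of nonnegative sequences without internal zeros [15].

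**Lemma 2.** *Let $N$ be a finite sum of independent Bernoulli, geometric and Poisson variables, with unbounded support. Then $a_j=\Pr[N\ge j]$ is log-concave on $\mathbb Z$, and for $k\ge1$,*
$$a_k\le\inf_{z\ge1}z^{-k}\,\mathbb Ez^N\le e(k+1)a_k.$$

*Proof.* The mass function of $N$ is log-concave. Convolve it with the indicator of $\{-M,\dots,0\}$ and let $M\to\infty$ to see that $(a_j)$ is log-concave. The left inequality is Markov's.

Put $x=a_{k-1}/a_k\ge1$. Log-concavity gives $a_j\le a_kx^{k-j}$ for all $j$. If $x\le1+1/k$, then $1=a_0\le ea_k$, and we take $z=1$. Otherwise take $z=xk/(k+1)>1$. Then
$$z^{-k}\mathbb Ez^N\le\sum_{j\ge0}a_jz^{j-k}\le a_k(1+1/k)^k\sum_{j\ge0}\Big(\frac k{k+1}\Big)^j\le e(k+1)a_k.\qquad∎$$

Lemma 2 proves (3) when $\Lambda_n>0$. When $\Lambda_n=0$, all terms of (3) vanish. The first $T$ moves are made from levels below $T$, so $I_T\le N_T$. This is the upper bound in (4).

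For the lower bound, condition on the *jump chain*, the trajectory with its self-loops deleted. It determines all the $X_l$. Given the jump chain, the holding times are independent geometric variables on $\{1,2,\dots\}$ with success probabilities $1-m_1(l)\ge\gamma$.

If $N_n\ge k$, at most $n-1$ unsuccessful jumps precede the $k$-th success, since each of them raises the level. The winning time is then stochastically at most the waiting time for $n+k-1$ heads of a $\gamma$-coin. This proves (4). The claim about $1/2$ is the binomial median bound $\Pr[\mathrm{Bin}(T,\gamma)\ge\lfloor\gamma T\rfloor]\ge1/2$ [16].

Finally, fix $1\le z<\min_{l<T}R_l$ and consider a move from level $l<T$ with parameters $p'\le p$ and $q'\le q_l$. Denote its associated quantities by primes. Then $\lambda'\le\lambda_l$, so by (2),
$$\frac{m_4'+m_3'z}{1-m_1'-m_2'z}\le G_l(z),\qquad\text{that is,}\qquad m_1'+m_2'z+\frac{m_4'+m_3'z}{G_l(z)}\le1.$$
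Hence $z^i/\prod_{j<l}G_j(z)$, evaluated at the current state $(i,l)$, is a supermartingale during the first $T$ moves. Since $l\le T$ and $G_j(z)\ge1$, we get $\mathbb Ez^{I_T}\le\prod_{j<T}G_j(z)$. Markov's inequality completes the proof. ∎

### B.3 Learning Threshold – Proof of Theorem 2

Write $P_n(z)=\prod_{l<n}G_l(z)$. We use two implications.

1. If $P_n(z)$ is finite for all $n$ and is $O(n^b)$, then $(b,z)$ is achievable.
2. If $(b,z)$ is achievable and $1<y<z$, then $P_n(y)$ is finite for all $n$ and is $O(n^b)$.

The first is immediate from Theorem 1. For the second, apply (4) with $T=\lceil(n+k-1)/\gamma\rceil\le2nk/\gamma$. This gives $\bar w(k,n)\le2C(2nk/\gamma)^bz^{-k}$, and therefore
$$P_n(y)\le1+\sum_{k\ge1}y^k\bar w(k,n)=O(n^b).$$

**Parts (a) and (b).** For $1<y<R$, Jensen's inequality and (2) give
$$\lambda_l\ln y\le\ln G_l(y)\le\lambda_l\frac{(y-1)(R-1)}{R-y}.$$
Thus $\ln P_n(y)=\Theta(S(n))$. Both parts follow from the two implications.

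**Part (c).** Suppose $S(n)=O(n^\varepsilon)$ for all $\varepsilon>0$. Put $\nu(k)=\sup_Tw(k,T)/T$ and $c=\ln(1+\gamma/(2p))$. For any integer $M\ge1$, splitting at $T=k^M$ and using (5) gives
$$\nu(k)\le\max\{k^{-M},\,e^{S(k^M)-ck}\}.$$
Since $S(k^M)=O(\sqrt k)$, we have $\nu(k)=O(k^{-M})$ for every $M$.

Conversely, suppose $w(k,T)\le T^b\nu(k)$, where we may assume $b\ge0$. For $n$ with $\Lambda_n\ge1$, take $k=\lfloor\Lambda_n\rfloor\le n/\gamma$. Jensen's inequality gives $\Phi(k,n)=1$. With $T=\lceil(n+k-1)/\gamma\rceil=O(n)$, Theorem 1 yields
$$\frac1{2e(k+1)}\le T^b\nu(k).$$
Hence $k^M=O(n^b)$ for every $M$. The claim follows from $S(n)\le\Lambda_n/p$.

**Part (d).** Fix $1<y<R$. As $q_l\to0$, formula (2) gives $\ln G_l(y)=(1+o(1))pq_l(y-1)/\gamma$. Therefore
$$\limsup_n\frac{\ln P_n(y)}{\ln n}=\frac{p\kappa}\gamma(y-1).$$
The first implication proves sufficiency.

If $z>R$, choose $y\in(R,z)$. Then $G_l(y)=\infty$ for some $l$, so $(b,z)$ is not achievable by the second implication. If $z\le R$ and $(b,z)$ is achievable, that implication gives $b\ge p\kappa(y-1)/\gamma$ for all $1<y<z$. Let $y\uparrow z$. ∎

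### B.4 From Levels to Time

In the remaining proofs $f$ is regular.

**Lemma 3.** *There is a constant $C_1$ such that, for all $k\ge1$ and $L_0\le j\le j'$,*
$$\bar w(k,j)\le\bar w(k,j')\le\bar w(k,j)\,e^{C_1q_j(j'-j)}.$$

*Proof.* The left inequality is clear. The variable $N_j$ has $Z_0$ as an independent summand, and $\Pr[Z_0\ge v]=R^{-\max(v,0)}$ for every integer $v$. Conditioning on the other summands gives

$$\Pr[N_j\ge k-i]\le R^i\Pr[N_j\ge k]\qquad(i\ge0). \tag{8}$$

Averaging over $i=N_{j'}-N_j$ yields $\bar w(k,j')\le\bar w(k,j)\prod_{j\le l<j'}G_l(R)$. For $l\ge L_0$ we have $R_l\ge R_{L_0}>R$. So (2) gives $G_l(R)\le1+C_1q_l$ with a constant independent of $l$, and $q_l\le q_j$ finishes the proof. ∎

**Lemma 4.** *There is a constant $C_2$ such that, for all $k\ge1$ and $n=\lfloor\gamma T\rfloor\ge L_0$,*
$$w(k,T)\le\bar w(k,n)\exp\big(C_2q_n(S(T)+\sqrt T)\big).$$

*Proof.* Let $\tau_l$ be the holding time in the first state visited at level $l$. Given the jump chain, the $\tau_l$ are independent geometric variables with success probabilities $\gamma+(1-\gamma)(p+h)q_l$. These laws do not depend on the jump chain, so the sequence $(\tau_l)$ is independent of $(X_l)$.

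Let $K=\max\{j\ge0:\tau_0+\dots+\tau_{j-1}\le T\}$. A success from level $l$ cannot occur before time $\tau_0+\dots+\tau_l$. Hence $I_T\le N_K$. By independence and Lemma 3, with $\theta=C_1q_n$,

$$w(k,T)\le\mathbb E\,\bar w(k,K)\le\bar w(k,n)\,\mathbb Ee^{\theta(K-n)^+}. \tag{9}$$

Realize $K$ as the position of a counter after $T$ steps. At position $l$ the counter advances if a $\gamma$-coin shows heads. After tails it advances with probability $(p+h)q_l$. Run the counter forever.

Let $B$ count the heads in the first $T$ steps, and let $B'$ count the positions $l<T$ that are left after tails. Then $K\le B+B'$, so
$$(K-n)^+\le1+(B-\gamma T)^++B'.$$
The variable $B'$ is a sum of independent indicators with means at most $q_l/\gamma$. Since $\theta\le C_1$,
$$\mathbb Ee^{2\theta B'}\le\exp\big((e^{2\theta}-1)S(T)/\gamma\big)=e^{O(\theta S(T))}.$$

Hoeffding's inequality [17] bounds each of $\Pr[B-\gamma T\ge x]$ and $\Pr[B-\gamma T\le-x]$ by $e^{-2x^2/T}$ for $x\ge0$. Thus
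$$\mathbb Ee^{2\theta(B-\gamma T)^+}\le1+2\theta\int_{\mathbb R}e^{2\theta x-2x^2/T}dx=1+\theta\sqrt{2\pi T}\,e^{\theta^2T/2}\le e^{\theta\sqrt{2\pi T}+\theta^2T/2}.$$
Since $n\ge\gamma T/2$, monotonicity gives

$$q_nT\le2S(n)/\gamma\le2S(T)/\gamma. \tag{10}$$

Hence $\theta^2T=O(q_nS(T))$. Applying Cauchy–Schwarz in (9) proves the lemma. ∎

### B.5 Exponent and Containment – Proof of Theorem 3

**The Chernoff exponent.** We first show that, uniformly in $j\ge1$,

$$\ln\Phi(k,j)=-\Psi(k,\Lambda_j)+o(k). \tag{11}$$

If $\Lambda_j\ge k$, then $\Phi(k,j)=1$ and $\Psi(k,\Lambda_j)=0$. Suppose $\Lambda_j<k$. For every $M$ we have $\sum_{l<j}\lambda_l^2\le M\lambda_0^2+\lambda_Mk$. As $\lambda_M\to0$, this sum is uniformly $o(k)$.

Only $z<R=R_0$ matters in the definition of $\Phi$. For these $z$,
$$\ln G_l(z)\ge\ln(1+\lambda_l(z-1))\ge\lambda_l(z-1)-R^2\lambda_l^2/2.$$
This proves the lower bound in (11).

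For the upper bound, fix $0<\varepsilon<R-1$ and take $z=\min\{\rho(k,\Lambda_j),R-\varepsilon\}$. By (2), $\ln G_l(z)\le\lambda_l(z-1)+O_\varepsilon(\lambda_l^2)$. Also
$$k\ln z-\Lambda_j(z-1)\ge\Psi(k,\Lambda_j)-\varepsilon k.$$
Since $\varepsilon$ is arbitrary, (11) follows. By (3), the same estimate holds for $\ln\bar w(k,j)$.

**Lower bound on $w$.** Put $n=\lfloor\gamma T\rfloor\ge k$. Theorem 1 gives $w(k,T)\ge\frac12\bar w(k,n-k+1)$. By monotonicity,
$$0\le\Lambda_n-\Lambda_{n-k+1}\le\Lambda_k=o(k).$$
The function $\Psi$ is $(R-1)$-Lipschitz in its second argument. Hence $\ln w(k,T)\ge-\Psi(k,\Lambda)-o(k)$.

**Upper bound on $w$.** This is trivial if $\Lambda\ge k$. Otherwise $S(T)\le(T/n)S(n)=O(k)$. Then $q_nS(T)=o(k)$ because $n\ge k$, and (10) gives $q_n\sqrt T=O(k/\sqrt T)=o(k)$. Lemma 4 yields $\ln w(k,T)\le\ln\bar w(k,n)+o(k)$, as required.

**Containment.** Let $S$ be unbounded and $T\to\infty$. Then $\Lambda\sim pS(n)/\gamma\to\infty$ and $\Lambda=o(T)$. Fix $0<\varepsilon<1/2$.

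For $k=\lceil(1+\varepsilon)\Lambda\rceil$, the ratio $\Psi(k,\Lambda)/k$ has a positive limit. So $w(k,T)\to0$.

For $k=\lfloor(1-2\varepsilon)\Lambda\rfloor$, put $j=\lceil(1-\varepsilon)n\rceil$. Monotonicity gives $\mathbb EN_j\ge(1-\varepsilon)\Lambda$, and Lemma 1 gives $\operatorname{Var}N_j\le(1+\lambda_0)\Lambda$. By Chebyshev's inequality, both $\bar w(k,j)$ and $\Pr[\mathrm{Bin}(T,\gamma)\ge j+k-1]$ tend to $1$. By (4), $w(k,T)\to1$. Hence $k_c(T)\sim\Lambda$. ∎

### B.6 Winning Probability – Proof of Theorem 4

Put $n=\lfloor\gamma T\rfloor$. It suffices to treat an arbitrary sequence of pairs $(k,T)$ with $k\to\infty$ and $T\ge k^2$. Passing to a subsequence, we may assume that $\Lambda/k\to y\in[0,\infty]$. Then $\rho(k,\Lambda)$ converges to some $\rho_*\in[1,R]$.

**Step 1: $w(k,T)\sim\bar w(k,n)$.** A nonincreasing square-summable sequence satisfies $q_l=o(l^{-1/2})$. Hence $S(T)=o(\sqrt T)$, and Lemma 4 gives $w(k,T)\le(1+o(1))\bar w(k,n)$.

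Fix $A>0$ and let $j=n-\lceil(A+1)\sqrt T\rceil$. Since $k\le\sqrt T$, we have $j+k-1\le\gamma T-A\sqrt T$. By (4), Hoeffding's inequality and Lemma 3,
$$w(k,T)\ge(1-e^{-2A^2})\,e^{-C_1q_j(n-j)}\,\bar w(k,n).$$
Here $q_j(n-j)\to0$. Letting $A$ grow completes the step.

**Step 2: a convolution formula.** Let $H_n$ be the expression (6) with the product restricted to $l<n$. Extend each $G_l$ to complex $z$ by its rational formula (2). Fix a real $R'$ with $R<R'<R_{L_0}$.

On the disk $|z|\le R'$, the denominators of $G_l$ for $l\ge L_0$ have modulus at least $1-(1-\gamma)\lambda_{L_0}(R'-1)>0$. So $G_l(z)e^{-\lambda_l(z-1)}=1+O(\lambda_l^2)$ uniformly there. It follows that $H_n\to H$ uniformly on the disk, and that $H$ is continuous and positive on $[1,R]$.

Write $H_n(z)=\sum_j\eta_{n,j}z^j$ and $H(z)=\sum_j\eta_jz^j$. Cauchy's estimates give $\eta_{n,j}\to\eta_j$ and $|\eta_{n,j}|\le C(R')^{-j}$.

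Let $a_i=\Pr[Y\ge i]$ for $i\in\mathbb Z$. By Lemma 1, $\mathbb Ez^{N_n}=H_n(z)\,\mathbb Ez^Y$. Comparing coefficients and summing gives

$$\frac{\bar w(k,n)}{a_k}=\sum_{j\ge0}\eta_{n,j}\frac{a_{k-j}}{a_k}. \tag{12}$$

As in (8), $a_{k-j}/a_k\le R^j$. So the terms of (12) are dominated by the summable sequence $C(R/R')^j$.

**Step 3: $a_{k-j}/a_k\to\rho_*^j$ for each fixed $j$.** If $y=\infty$, then $\rho_*=1$, and $a_k\to1$ by Chebyshev's inequality. The claim follows.

Suppose $y<\infty$. For $1\le z<R$,
$$\mathbb Ez^Y=e^{\Lambda(z-1)}\Big(\frac{R-1}{R-z}\Big)^{L_0},$$
and the expectation is infinite for $z\ge R$. The second factor is at least $1$, and it is bounded for $z\le R-\varepsilon$. Lemma 2, with the choice of $z$ used for (11), gives $\ln a_i=-\Psi(i,\Lambda)+o(i)$ uniformly in $\Lambda$. Since $\Psi$ is continuous and homogeneous of degree one,
$$-\frac1k\ln a_{\lfloor xk\rfloor}\to\Psi(x,y)\qquad\text{for each fixed }x>0.$$
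The function $x\mapsto\Psi(x,y)$ is continuously differentiable, and its derivative at $x=1$ is $\ln\rho_*$.

By Lemma 2, the sequence $-\ln a_i$ is convex. Fix $v\ge0$ and $0<\varepsilon<1/2$. For large $k$, the increment $\ln(a_{k-v-1}/a_{k-v})$ lies between the average slopes of this sequence on the intervals
$$[\lfloor(1-2\varepsilon)k\rfloor,\lfloor(1-\varepsilon)k\rfloor]\qquad\text{and}\qquad[k,\lfloor(1+\varepsilon)k\rfloor].$$
Let $k\to\infty$ and then $\varepsilon\to0$. Both slopes tend to $\ln\rho_*$, and so does the increment. Summing over $0\le v<j$ proves the claim.

Dominated convergence in (12) now gives $\bar w(k,n)/a_k\to H(\rho_*)>0$. Together with Step 1 and the continuity of $H$, this proves the theorem. ∎
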